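# Bridges on a Grid: Minimax Error of Learning Diffusion Generative Models in Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are learned on a finite grid of times. Liu, Wu, Ye and Liu (2022) bounded the resulting KL error by $O((\log(1/\epsilon)+1)/n+\epsilon)$, for $n$ data points and step size $\epsilon$, in the asymptotic regime of a smooth and correctly specified parametric model. We determine the minimax statistical error on every time grid, up to logarithms, for arbitrary data in $\mathbb R^d$ with finite second moment and an arbitrary class of $M$ drifts. On a grid of mesh $h$ in log signal-to-noise ratio, the rate is $(1+h\sqrt d)\log M/n$, where only the term $h\sqrt d$ carries logarithms. A single noise level therefore costs a factor $\sqrt d$ rather than $d$, and a mesh of about $d^{-1/2}$ is necessary and sufficient for the dimension-free rate $\log M/n$. The earlier nearly dimension-free guarantee needed steps of about $d^{-3}$, Lipschitz drifts and hypercontractivity. We deduce a finite-sample KL bound, for continuous or integer-valued data, in which a training grid of $\tilde O(\sqrt d)$ times contributes no discretization term.

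## 1 Introduction

A diffusion generative model can be trained by attaching a bridge process to each data point and regressing the model's drift on the drift of the bridge. The regression uses finitely many data points and finitely many times, and an error analysis has to explain how these two limitations interact.

Liu et al. (2022) gave such an analysis. Their main result is
$$
\mathbb E\sqrt{\mathrm{KL}(\Pi^*\|\hat{\mathbb P})}=O\Big(\sqrt{(\log(1/\epsilon)+1)/n}+\sqrt\epsilon\Big),\tag{1}
$$
where $\Pi^*$ is the data law and $\hat{\mathbb P}$ is the generated law. It assumes a smooth density, a Lipschitz optimal drift that belongs to the model, a locally strongly convex loss, and an asymptotically normal estimator. The constants depend on all of these, and the authors ask for a high-dimensional, non-asymptotic theory.

Later bounds for general model classes either pay a factor $d$ (Gupta et al., 2024), or avoid it under regularity assumptions and with steps of order $d^{-3}$ (Kumar et al., 2025). They leave open how the statistical error really depends on the grid.

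In this work we answer this question by bounding how quickly a bridge can reveal information about its end point. There are two main contributions.

1) We find the minimax excess loss $\mathcal R_n$ over a class of $M$ drifts, for every grid and every choice of weights, up to a factor $\Lambda^3$, where $\Lambda$ is logarithmic in the problem parameters (Proposition 4.1). For a grid of mesh $h$ in log signal-to-noise ratio,
$$
c\,(1+h\sqrt d)\,\frac{\log M}{n}\ \le\ \mathcal R_n\ \le\ C\,(1+h\sqrt d\,\Lambda^3)\,\frac{\log M}{n}.\tag{2}
$$
No smoothness, boundedness, convexity or correct specification is assumed. In contrast with (1), a fine grid has a smaller statistical error than a coarse one.

2) For drifts given at $K=\tilde O(\sqrt d)$ times and a sampler with $K'\ge K$ Euler steps, we replace (1) by
$$
\mathbb E\,\mathrm{KL}(\Pi^*\|\hat{\mathbb P})\le C\Big(\text{approximation error}+\frac{\log M}{n}\Big)+\tilde O\Big(\frac{d^2}{K'^2}\Big)
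$$
(Proposition 4.2). In the parametric regime of (1), the same tool bounds the asymptotic error of the minimizer of the noise-averaged loss (Proposition 4.3).

Throughout, $c,C,c_0,C_0,C_1$ are positive absolute constants, and all laws on $\mathbb R^d$ have finite second moment.

## 2 Learning Bridges on a Time Grid

**Bridge models.** Let $x^{(1)},\dots,x^{(n)}$ be i.i.d. from $\Pi^*$. We use the Brownian bridge from $0$ to $x$,
$$
dZ_t=\frac{x-Z_t}{1-t}\,dt+dB_t,\qquad t\in[0,1].
$$
Put $\lambda=\log\frac{t}{1-t}$ and $\sigma=e^{-\lambda/2}$. If the end point is a random $X$, then $Z_t/t$ has the law of
$$
U_\lambda=X+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d)\text{ independent of }X.
$$
Any Markov drift can be written as
$$
s(z,t)=\frac zt-\frac{g_t(z/t)}{\sqrt{t(1-t)}}.\tag{3}
$$
Its squared distance from the bridge drift is then $\|g_t(U_\lambda)-\xi\|^2/(t(1-t))$. We identify the drift with $g$.

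**Loss function.** A *schedule* $w$ is a finite set of levels $\lambda_k$ with weights $w_k>0$, viewed as a measure. We fix a closed interval $\mathcal T$ of length $L\ge1$ that contains the levels. For measurable $g=(g_k)$, define
$$
\ell_w(g;x)=\frac12\sum_k w_k\,\mathbb E\|g_k(x+\sigma_k\xi)-\xi\|^2,\qquad \mathcal L_w(g;\Pi)=\int\ell_w(g;x)\,\Pi(dx).
$$
With $w_k=(t_{k+1}-t_k)/(t_k(1-t_k))$, this is the time-discretized regression loss of Liu et al. for a bridge with deterministic start.

The minimizer of $\mathcal L_w(\cdot\,;\Pi)$ is $G_k(y)=\mathbb E[\xi\mid U_{\lambda_k}=y]$. Its loss is
$$
\mathcal L^*_w(\Pi)=\frac12\sum_kw_k\,\mathsf v_\Pi(\lambda_k),\qquad \mathsf v_\Pi(\lambda)=\mathbb E\|\xi-\mathbb E[\xi\mid U_\lambda]\|^2\in[0,d].
$$
The excess loss is
$$
\mathcal E_w(g;\Pi)=\mathcal L_w(g;\Pi)-\mathcal L_w^*(\Pi)=\frac12\sum_kw_k\,\mathbb E\|g_k(U_{\lambda_k})-G_k(U_{\lambda_k})\|^2 .
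$$
This is the weighted $L^2$ score error that analyses of samplers assume to be small.

**Density of a schedule.** The statistical error will be governed by the largest average density of $w$ at resolution $\delta$:
$$
\kappa_w(\delta)=\sup_{\lambda}\frac{w([\lambda,\lambda+\delta])}{\delta}.
$$
For real $n\ge1$ we write
$$
\Lambda_n=\log(8ndL),\qquad \delta_n=\frac1{\sqrt d\,\Lambda_n^3}.
$$
From the definition, $\kappa_w(\delta_n)\le\Lambda_n^3\,\kappa_w(d^{-1/2})$.

**Example 2.1.** The *regular schedule* with $K$ points on $\mathcal T=[\lambda_-,\lambda_+]$ has mesh $h=L/K$, levels $\lambda_k=\lambda_-+kh$ and weights $w_k=h$, for $0\le k<K$. For $\delta\le1$,
$$
\max(1,h/\delta)\le\kappa_w(\delta)\le1+h/\delta.
$$

**Example 2.2.** The uniform time grid $t_k=k/K$, $0<k<K$, has $w_k=\frac1k+\frac1{K-k}$. Here $w_1\ge1$, $w_k\le2$ and $\lambda_{k+1}-\lambda_k\ge w_k/2$. Hence $1/\delta\le\kappa_w(\delta)\le4/\delta$ for $\delta\le1$.

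**Aggregation.** Let $\{g^\theta\}_{\theta\in\Theta}$ be any $M\ge2$ candidate drifts. A rule that returns one of the candidates cannot have a distribution-free guarantee for $\mathcal E_w$. In an example of Gupta et al. (2024), the data contain a rare cluster at $R$ or at $-R$. The sample misses it with constant probability, and the cost of the wrong choice is unbounded in $R$.

However, a drift that follows one candidate near $R$ and the other near $-R$ is accurate in both cases. We therefore combine the candidates, using the aggregating scheme of Vovk (1990).

> **Algorithm 1.** Set $A=C_0\,\kappa_w(\delta_n)$, with $C_0$ from Proposition 3.1.
>
> 1. For $i=0,\dots,n$, form the probability vector $\rho_i(\theta)\propto\exp\big(-\frac1A\sum_{j\le i}\ell_w(g^\theta;x^{(j)})\big)$. Take it uniform if all weights vanish.
> 2. Find a drift $g^{(i)}$ that satisfies the convex constraints
> $$\ell_w(g^{(i)};x)\le-A\log\sum_\theta\rho_i(\theta)\,e^{-\ell_w(g^\theta;x)/A}+\frac An\quad\text{for all }x\in\mathbb R^d.\tag{4}$$
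> 3. Return $\hat g=\frac1{n+1}\sum_{i=0}^ng^{(i)}$.

The difficulty is to show that (4) has a solution with such a small $A$. At a single level of unit weight, the regression target has squared norm about $d$, so the usual exp-concavity argument needs $A$ of order $d$. We show that about $\sqrt d$ is enough.

## 3 How Fast a Bridge Reveals Information

### 3.1 The Information Rate

Let $W$ be a finite-valued label attached to $X$, with $\xi$ independent of $(W,X)$. The gain from knowing $W$ when predicting the noise is
$$
J(\lambda)=\mathbb E\big\|\mathbb E[\xi\mid U_\lambda,W]-\mathbb E[\xi\mid U_\lambda]\big\|^2=\mathsf v_{\mathrm{Law}(X)}(\lambda)-\mathbb E\,\mathsf v_{\mathrm{Law}(X\mid W)}(\lambda).\tag{5}
$$
The I-MMSE identity (Guo et al., 2005) states that $\frac{d}{d\lambda}I(X;U_\lambda)=\frac12\mathsf v_{\mathrm{Law}(X)}(\lambda)$. Since $I(W;U_\lambda)=I(X;U_\lambda)-I(X;U_\lambda\mid W)$, it gives
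$$
\int_a^bJ(\lambda)\,d\lambda=2\big(I(W;U_b)-I(W;U_a)\big)\le2I(W;X).\tag{6}
$$
A discretized loss sees point values of $J$, which (6) does not control. The next result shows that $J$ has no significant spikes narrower than $\delta_n$.

**Proposition 3.1.** *There are constants $C_0$ and $c_0\le1/4$ such that the following hold for every $(W,X)$ and every real $n\ge1$.*

*(a) For every schedule $w$ in $\mathcal T$,*
$$
\sum_kw_kJ(\lambda_k)\le C_0\,\kappa_w(\delta_n)\Big(\int_{\mathcal T}J+\frac1n\Big).
$$
*(b) For the regular schedule with mesh $h\le c_0\delta_n$,*
$$
\int_{\mathcal T}J\le2\sum_kw_kJ(\lambda_k)+\frac1n .
$$

Each term on the right of (5) can be of order $d$, while $\int J$ can be of order $1/n$. So it is not enough to bound the quadrature errors of the two terms separately. We show that both are locally close to polynomials of logarithmic degree. Their difference is nonnegative, so a Markov inequality bounds its variation by its own integral.

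By (6) and part (a), with $A=C_0\kappa_w(\delta_n)$,
$$
\frac12\sum_kw_kJ(\lambda_k)\le A\Big(I(W;X)+\frac1{2n}\Big).\tag{7}
$$

### 3.2 Constructing Drifts

Convex duality turns these inequalities into drifts. Taking $W$ to be the index of a candidate gives the following.

**Proposition 3.2.** *The constraints (4) always have a solution, and it can be chosen as a measurable function of $\rho_i$.*

Taking $W$ to be the data law itself shows that a drift can be moved to a finer grid.

**Proposition 3.3.** *Let $w,w'$ be regular schedules on $\mathcal T$ with meshes $h'\le h\le c_0\delta_n$. For every drift $g$ on $w$ there is a drift $g'$ on $w'$ such that*
$$
\mathcal E_{w'}(g';\Pi)\le C\big(\mathcal E_w(g;\Pi)+1/n\big)\quad\text{for all }\Pi .
$$

## 4 Error Analysis

We begin with the statistical error. Define
$$
\mathcal R_n(w,M)=\sup_{\{g^\theta\}:\,|\Theta|=M}\ \inf_{\hat g}\ \sup_{\Pi^*}\Big\{\mathbb E\,\mathcal E_w(\hat g;\Pi^*)-\min_\theta\mathcal E_w(g^\theta;\Pi^*)\Big\}.
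$$
Here $\hat g$ ranges over all estimators based on $n$ data points, and $\Pi^*$ ranges over the laws for which the minimum is finite.

**Proposition 4.1 (main result).** *For every $d\ge1$, every schedule $w$, every $M\ge2$ and every $n\ge\log_2M$,*
$$
c\,\kappa_w\Big(\frac1{\sqrt d}\Big)\frac{\log M}{n}\ \le\ \mathcal R_n(w,M)\ \le\ C\,\kappa_w\Big(\frac1{\sqrt d\,\Lambda_n^3}\Big)\frac{\log M}{n}.
$$
*Algorithm 1 attains the upper bound, for all $n\ge1$. The lower bound holds even when the class contains the optimal drift.*

The two sides differ by at most a factor $C\Lambda_n^3$. Three cases are of particular interest.

- **Regular schedule.** Example 2.1 gives (2). When $h\le\delta_n$, the rate is $\log M/n$ up to absolute constants. When $h\sqrt d\to\infty$, no estimator achieves this rate.
- **One noise level of unit weight.** The rate is $\sqrt d\,\log M/n$, up to logarithms.
- **Uniform time grid with step $\epsilon$.** By Example 2.2 the rate is again $\sqrt d\,\log M/n$, up to $\Lambda_n^3$. The step size enters only through a term $\log\log(1/\epsilon)$ in $\Lambda_n$.

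On a fixed grid, some logarithmic factor in $n$ is unavoidable (Remark A.5).

We turn to sampling. Given a drift on a regular schedule with $K$ points, put $t_k=1/(1+e^{-\lambda_k})$ for $0\le k\le K$, with $\lambda_K=\lambda_+$. Start from $\hat Z_0\sim\mathcal N(0,t_0(1-t_0)I_d)$ and run the Euler–Maruyama method with the drift (3):
$$
\hat Z_{k+1}=\hat Z_k+\epsilon_k\,s(\hat Z_k,t_k)+\sqrt{\epsilon_k}\,\xi_k,\qquad\epsilon_k=t_{k+1}-t_k.\tag{8}
$$
The output is drawn from $\mathcal N_\Omega(\hat Z_K/t_K,\sigma_K^2)$. Here $\mathcal N_\Omega(y,\sigma^2)$ is the law on the data domain $\Omega$ whose density or mass function is proportional to $e^{-\|x-y\|^2/2\sigma^2}$.

**Proposition 4.2.** *Choose $\mathcal T=[\lambda_-,\lambda_+]$ with $e^{\lambda_-}\mathbb E\|X\|^2\le1/n$, and assume one of the following:*

*(i) $\Omega=\mathbb R^d$, $\Pi^*$ has a density $\pi$ with finite Fisher information $\mathcal F=\mathbb E\|\nabla\log\pi(X)\|^2$, and $e^{\lambda_+}\ge n\mathcal F$;*

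*(ii) $\Omega\subseteq\mathbb Z^d$ and $e^{\lambda_+}\ge8\log(8dn)$.*

*Let $M\ge2$ candidates be given on the regular schedule $w$ with $K\ge c_0^{-1}L\sqrt d\,\Lambda_n^3$ points. For any $K'\ge K$, move them to the regular schedule with $K'$ points by Proposition 3.3, run Algorithm 1 there, and sample by (8). The output law $\hat{\mathbb P}$ satisfies*
$$
\mathbb E\,\mathrm{KL}(\Pi^*\|\hat{\mathbb P})\le C\Big(\min_\theta\mathcal E_w(g^\theta;\Pi^*)+\frac{\log M}{n}+\frac{d^2L^3}{K'^2}\Big).
$$

For a correctly specified class, KL error $\eta$ is thus reached with $n=O(\log M/\eta)$ data points, $K=\tilde O(\sqrt d)$ training times and $K'=\tilde O(d/\sqrt\eta)$ Euler steps. The number $K$ is only polylogarithmic in $1/\eta$. The bound (1) needs $n=O(\log(1/\eta)/\eta)$ and $K=K'=O(1/\eta)$, with unspecified dependence on $d$.

Finally, consider the parametric regime of (1). Let $\theta\in\mathbb R^p$ and $g^{\theta^*}=G$, and let $\dot g_k$ be the square-integrable Jacobian of $g^\theta_k$ at $\theta^*$. The Hessian of the loss and the covariance of its gradient are
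$$
H_*=\sum_kw_k\,\mathbb E[\dot g_k^\top\dot g_k],\qquad V_*=\mathbb E[\psi(X)\psi(X)^\top],
$$
where $\psi(x)=\sum_kw_k\,\mathbb E[\dot g_k^\top(G_k-\xi)\mid X=x]$, and $\dot g_k,G_k$ are evaluated at $U_{\lambda_k}$.

**Proposition 4.3.** *Suppose that, for some $B\ge1$, $\mathbb E(\zeta^\top\psi)^4\le B\,(\mathbb E(\zeta^\top\psi)^2)^2<\infty$ for all $\zeta\in\mathbb R^p$. Then $V_*\preceq C\,\kappa_w(\delta_B)\,H_*$.*

Let $\hat\theta_n$ minimize $\sum_i\ell_w(g^\theta;x^{(i)})$. Assume, as Liu et al. do for their estimator, that the population loss is twice continuously differentiable and that $\sqrt n(\hat\theta_n-\theta^*)\to\mathcal N(0,H_*^{-1}V_*H_*^{-1})$. Then $n\,\mathcal E_w(g^{\hat\theta_n};\Pi^*)$ has a limit law with mean $\frac12\mathrm{tr}(H_*^{-1}V_*)$.

On a regular schedule with $h\le\delta_B$, this mean is at most $Cp$. The bound has no factor $\log(1/\epsilon)$, no eigenvalue of $H_*$, and no assumption on the density of $\Pi^*$. Note that $\ell_w$ averages over the bridge, whereas Liu et al. draw one bridge per data point.

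## 5 Related Works

The closest statistical results concern empirical risk minimization over a general class. Gupta et al. (2024) need a sample size linear in $d\log M$ at each noise level, for a quantile version of the error. Kumar et al. (2025) obtain a nearly dimension-free $L^2$ bound under Lipschitz, time-regularity and hypercontractivity assumptions, with Ornstein–Uhlenbeck time steps $\tilde O(d^{-3})$. Proposition 4.1 uses a different estimator. It lowers $d$ to $\sqrt d$, removes these assumptions, and identifies the critical mesh.

Chewi et al. (2025) prove asymptotic efficiency of the continuous-time loss in parametric families. Oko et al. (2023) and Wibisono et al. (2024) give minimax rates over smoothness classes.

The scale $d^{-1/2}$ has appeared in work on sampling, where the accuracy of the score is assumed. Xun and Price (2026) use random codebooks to show that about $\sqrt d$ noise levels are needed, and our lower bound borrows this device. Wang and Zhang (2026) sample with $\tilde O(\sqrt d)$ levels by fitting polynomials in the log noise scale. Proposition 3.3 is an existence counterpart of their construction that does not need bounded support. They, and Gao and Jiao (2026), extend the denoiser holomorphically in the noise level using the concentration of $\|\xi\|^2$. Lemma A.2 applies the same mechanism to the optimal loss. What we add is the relative bound on the information rate and its consequences for learning.

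The Euler term $d^2/K'^2$ is not new. It was obtained for closely related samplers by Jain and Zhang (2025) and Jiao et al. (2025), and Lemma A.6 adapts their comparison with the probability flow to (8). Other samplers have better dependence on the accuracy (Chen et al., 2026). The averaging and telescoping steps in Algorithm 1 are classical (Vovk, 1990; Yang and Barron, 1999; Audibert, 2009).

## 6 Conclusion and Limitations

The statistical cost of a time grid is its largest density at resolution about $d^{-1/2}$ in log signal-to-noise ratio. On finer regular grids, the drift can be learned at the rate $\log M/n$ without regularity assumptions.

The results are information-theoretic. Step (4) and Proposition 3.3 are infinite-dimensional convex problems, and we give no efficient solver. The finite-sample bounds hold in expectation. On coarse grids, a factor $\Lambda_n^3$ remains between the upper and lower bounds.

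## A Appendix

### A.1 Regularity of the Information Rate (Proposition 3.1)

In this subsection $\Lambda=\Lambda_n$, $\delta=\delta_n$ and $\kappa=\kappa_w(\delta)$. Note that $\Lambda\ge2$, $d\le e^\Lambda$ and $Le^{-\Lambda}\le1/(8n)$.

**Proof of Proposition 3.1.** Let $\nu$ be the measure from Lemma A.1 below.

(a) For each $k$, choose a closed interval $\mathcal T_k\subseteq\mathcal T$ of length $\delta$ that contains $\lambda_k$. Averaging (9) over $\mathcal T_k$ gives
$$
J(\lambda_k)\le\frac1\delta\int_{\mathcal T_k}J+\nu(\mathcal T_k)+2e^{-\Lambda}.
$$
For every $\lambda$ we have $\sum_kw_k\mathbf 1\{\lambda\in\mathcal T_k\}\le w([\lambda-\delta,\lambda+\delta])\le2\delta\kappa$. Integrating this over $\mathcal T$ also gives $\sum_kw_k\le2\kappa L$. Hence
$$
\sum_kw_kJ(\lambda_k)\le2\kappa\int_{\mathcal T}J+2\delta\kappa\,\nu(\mathcal T)+4\kappa Le^{-\Lambda},
$$
and (10) completes the proof.

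(b) Applying (9) on each cell $[\lambda_k,\lambda_k+h]$ gives
$$
\int_{\mathcal T}J\le\sum_khJ(\lambda_k)+2h\,\nu(\mathcal T)+2Le^{-\Lambda}.
$$
For small $c_0$, (10) bounds the middle term by $\frac12(\int_{\mathcal T}J+Le^{-\Lambda})$. Rearranging proves the claim. ∎

**Lemma A.1.** *There is a measure $\nu$ on $\mathcal T$ such that*
$$
|J(\lambda)-J(\lambda')|\le\nu([\lambda,\lambda'])+2e^{-\Lambda}\quad\text{for all }\lambda\le\lambda'\text{ in }\mathcal T,\tag{9}
$$
$$
\nu(\mathcal T)\le\frac C\delta\Big(\int_{\mathcal T}J+Le^{-\Lambda}\Big).\tag{10}
$$

*Proof.* Take $r$ and $N$ from Lemma A.2, and cut $\mathcal T$ into equal intervals $T_j$ of length in $[r/2,r]$. Apply Lemma A.2 to each law in (5). This gives polynomials $P_j$ of degree at most $N$ with $|J-P_j|\le e^{-\Lambda}$ on $T_j$.

The $L^1$ Markov inequality (Hille et al., 1937) states that $\int_{-1}^1|P'|\le CN^2\int_{-1}^1|P|$ for polynomials of degree at most $N$. Since $J\ge0$, it yields
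$$
\int_{T_j}|P_j'|\le\frac{CN^2}{r}\int_{T_j}\big(J+e^{-\Lambda}\big).
$$
Let $\nu$ have density $|P_j'|$ on $T_j$, and an atom of mass $2e^{-\Lambda}$ at each of the at most $2L/r$ cut points. The atoms dominate the jumps between consecutive polynomials, so (9) holds. Summing over $j$ and using $N^2/r\le C/\delta$ gives (10). ∎

**Lemma A.2.** *Let $\tau=C_1\sqrt d\,\Lambda$ with $C_1$ large, and let $r=1/(4\tau)$. There is an integer $1\le N\le C\Lambda$ such that, for every law $\Pi$ and every interval of length $r$, the function $\mathsf v_\Pi$ is within $e^{-\Lambda}/2$ of a real polynomial of degree at most $N$ on that interval.*

*Proof.* Rescaling $X$ translates $\lambda$, so we may take the interval to be $[-r/2,r/2]$. Define the shell $S=\{v:|\|v\|^2-d|\le\tau\}$ and put $R^2=d+\tau$.

*Step 1: a holomorphic surrogate.* For complex $|z|<r$, let
$$
k_z(v)=(2\pi)^{-d/2}\exp\big(zd/2-e^z\|v\|^2/2\big).
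$$
For $v\in S$, the ratio $k_z(v)/k_0(v)$ is the exponential of
$$
\tfrac d2(z+1-e^z)-\tfrac12(e^z-1)(\|v\|^2-d).
$$
This has modulus at most $d|z|^2/2+\tau|z|\le9/32$. So $|k_z/k_0-1|\le1/2$ on $S$.

Let $p_0(z,y)$, $p_1(z,y)$ and $p_2(z,y)$ be the integrals of $1$, $y-x$ and $\|y-x\|^2$ against $\mathbf 1_S(y-x)k_z(y-x)\,\Pi(dx)$. With $q(y)=p_0(0,y)$,
$$
|p_0|\ge q/2,\qquad\|p_1\|\le\tfrac32Rq,\qquad|p_2|\le\tfrac32R^2q,\qquad\int q\le1 .
$$
Define
$$
F(z)=e^z\int_{\{q>0\}}\Big(p_2-\frac{p_1^\top p_1}{p_0}\Big)(z,y)\,dy,
$$
where the transpose involves no conjugation. The integrand is holomorphic in $z$ and bounded by $6R^2q(y)$. Therefore $F$ is holomorphic on $|z|<r$, and $|F|\le8R^2$ there.

*Step 2: comparison with $\mathsf v_\Pi$.* For real $|\lambda|<r$, the vector $V=U_\lambda-X$ has density $k_\lambda$, and
$$
F(\lambda)=e^\lambda\min_f\mathbb E\big[\mathbf 1_S(V)\|V-f(U_\lambda)\|^2\big],\qquad \mathsf v_\Pi(\lambda)=e^\lambda\min_f\mathbb E\|V-f(U_\lambda)\|^2 .
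$$
The first minimum is attained by $f=p_1/p_0$, set to zero where $q=0$. This function satisfies $\|f\|\le R$. Using it in the second minimum gives
$$
0\le\mathsf v_\Pi(\lambda)-F(\lambda)\le e^\lambda\,\mathbb E\big[\mathbf 1\{V\notin S\}(\|V\|+R)^2\big]\le CR^2\,\mathbb P(V\notin S)^{1/2}.
$$
If $V\notin S$, then $|\|\xi\|^2-d|\ge e^\lambda\tau-d|e^\lambda-1|\ge\tau/4$, because $\tau^2\ge d$.

We use the bound $\mathbb P(|\|\xi\|^2-d|\ge2\sqrt{dx}+2x)\le2e^{-x}$ (Laurent and Massart, 2000) with $x=C_1\Lambda/16\ge1$. It gives $\mathbb P(V\notin S)\le2e^{-C_1\Lambda/16}$. Since $R^2\le2C_1e^{2\Lambda}$, a large $C_1$ ensures $|\mathsf v_\Pi-F|\le e^{-\Lambda}/4$.

*Step 3: Taylor approximation.* By Cauchy's estimates, the Taylor polynomial of $F$ of degree $N$ has error at most $8R^22^{-N}$ on $[-r/2,r/2]$. This is at most $e^{-\Lambda}/4$ for some $N\le C\Lambda$. The coefficients are real because $F$ is real on the real axis. ∎

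### A.2 Construction of the Drifts (Propositions 3.2 and 3.3)

**Proof of Proposition 3.2.** For a probability vector $\rho$, put
$$
b_\rho(x)=-A\log\sum_\theta\rho(\theta)e^{-\ell_w(g^\theta;x)/A}.
$$
Let $\mu$ be a finitely supported law on $\{b_\rho<\infty\}$. Draw $X\sim\mu$, and then draw $W$ with
$$
\mathbb P(W=\theta\mid X=x)=\rho(\theta)\exp\big((b_\rho(x)-\ell_w(g^\theta;x))/A\big).
$$
Taking logarithms and averaging gives
$$
\mathbb E\,b_\rho(X)=\mathbb E\,\ell_w(g^W;X)+A\,\mathbb E\,\mathrm{KL}(\mathrm{Law}(W\mid X)\|\rho)\ge\mathbb E\,\ell_w(g^W;X)+A\,I(W;X).
$$
The prediction $g_k^W(U_{\lambda_k})$ is a function of $(U_{\lambda_k},W)$. So, by (5),
$$
\mathbb E\,\ell_w(g^W;X)\ge\mathcal L^*_w(\mu)-\frac12\sum_kw_kJ(\lambda_k).
$$
With (7), this gives $\mathcal L_w^*(\mu)\le\int b_\rho\,d\mu+A/(2n)$. Now apply Lemma A.3 to the point masses on $\{b_\rho<\infty\}$. It provides a drift $g_\rho$ with $\ell_w(g_\rho;x)\le b_\rho(x)+A/(2n)$ for all $x$. If $b_\rho\equiv\infty$, any drift will do.

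For measurability, fix one such drift for each rational probability vector. Given $\rho$, use the first rational $\rho'$, in a fixed enumeration, with $\rho'>e^{-1/(2n)}\rho$ coordinatewise. Then $b_{\rho'}\le b_\rho+A/(2n)$, and (4) follows. ∎

**Proof of Proposition 3.3.** Let $W$ be a random law that takes finitely many values $\Pi$, each with $\mathcal E_w(g;\Pi)<\infty$. Draw $X$ from $W$, and put $\bar\Pi=\mathrm{Law}(X)$. By (5), both parts of Proposition 3.1, and $\kappa_{w'}(\delta_n)\le2$,
$$
\mathcal L^*_{w'}(\bar\Pi)-\mathbb E\,\mathcal L^*_{w'}(W)=\frac12\sum_kw'_kJ(\lambda_k')\le C\Big(\frac12\sum_kw_kJ(\lambda_k)+\frac1n\Big).
$$
Moreover,
$$
\frac12\sum_kw_kJ(\lambda_k)=\mathcal L_w^*(\bar\Pi)-\mathbb E\,\mathcal L^*_w(W)\le\mathcal L_w(g;\bar\Pi)-\mathbb E\,\mathcal L_w^*(W)=\mathbb E\,\mathcal E_w(g;W).
$$
So Lemma A.3 applies to the schedule $w'$ with $b(\Pi)=\mathcal L^*_{w'}(\Pi)+C(\mathcal E_w(g;\Pi)+1/n)$. ∎

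**Lemma A.3.** *Let $\mathcal P$ be a family of laws and let $b:\mathcal P\to\mathbb R$. Suppose that $\mathcal L_w^*(\sum_j\mu_j\Pi_j)\le\sum_j\mu_jb(\Pi_j)$ for every finite mixture of members of $\mathcal P$. Then some drift $g$ satisfies $\mathcal L_w(g;\Pi)\le b(\Pi)$ for all $\Pi\in\mathcal P$.*

*Proof.* We may assume that $\mathcal P$ is nonempty. Fix $\Pi_1,\dots,\Pi_m\in\mathcal P$ and $\eta>0$. Let $\mathcal C\subseteq\mathbb R^m$ consist of the vectors that dominate $(\mathcal L_w(g;\Pi_j))_j$ for some bounded $g$. This set is nonempty, convex and upward closed.

Suppose that $(b(\Pi_j)+\eta)_j\notin\mathcal C$. Separation then gives a probability vector $\mu$ with
$$
\mathcal L_w\Big(g;\sum_j\mu_j\Pi_j\Big)\ge\sum_j\mu_jb(\Pi_j)+\eta\quad\text{for all bounded }g.
$$
Bounded functions are dense in $L^2$, so the infimum of the left side is $\mathcal L_w^*(\sum_j\mu_j\Pi_j)$. This contradicts the hypothesis. Hence the sets $D_{\Pi,\eta}=\{g:\mathcal L_w(g;\Pi)\le b(\Pi)+\eta\}$ have the finite intersection property.

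Fix $\Pi_0\in\mathcal P$, and work in the Hilbert space $\bigoplus_kL^2(\mathrm{Law}_{\Pi_0}(U_{\lambda_k});\mathbb R^d)$, in which $D_{\Pi_0,1}$ is a bounded set. All laws of $U_{\lambda_k}$ are equivalent to Lebesgue measure. So, by Fatou's lemma along almost everywhere convergent subsequences, each $D_{\Pi,\eta}\cap D_{\Pi_0,1}$ is closed. These sets are also convex and bounded, hence weakly compact. They therefore have a common point. ∎

### A.3 The Minimax Rate (Proposition 4.1)

**Proof of the upper bound.** Fix $\theta$ with $\mathcal L_w(g^\theta;\Pi^*)<\infty$, and let $x^{(n+1)}$ be a further independent data point. Almost surely the weights in Algorithm 1 never all vanish. Their normalizing constants telescope:
$$
\sum_{i=0}^nb_{\rho_i}(x^{(i+1)})=-A\log\frac1M\sum_{\theta'}\exp\Big(-\frac1A\sum_{j=1}^{n+1}\ell_w(g^{\theta'};x^{(j)})\Big)\le\sum_{j=1}^{n+1}\ell_w(g^\theta;x^{(j)})+A\log M .
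$$
The drift $g^{(i)}$ is independent of $x^{(i+1)}$. By convexity of the loss and (4),
$$
\mathbb E\,\mathcal L_w(\hat g;\Pi^*)\le\frac1{n+1}\sum_{i=0}^n\mathbb E\,\ell_w(g^{(i)};x^{(i+1)})\le\mathcal L_w(g^\theta;\Pi^*)+\frac{A\log M}{n+1}+\frac An .
$$
Subtracting $\mathcal L_w^*(\Pi^*)$ completes the proof. ∎

**Proof of the lower bound.** Write $\kappa=\kappa_w(d^{-1/2})$.

*Step 1: placing a spike where the schedule is dense.* Take $\nu_0,\nu_1$ and $\beta=168/\sqrt d$ from Lemma A.4. Let $[a,a+d^{-1/2}]$ be an interval of $w$-mass $\kappa/\sqrt d$.

Scaling both laws by $e^{-\omega/2}$ replaces $J(\lambda)$ with $J(\lambda-\omega)$. For $\omega$ uniform on $[a-\beta,a+d^{-1/2}]$, the mean of $\sum_kw_kJ(\lambda_k-\omega)$ is at least
$$
\frac{\kappa}{\sqrt d}\cdot\frac12\cdot\frac{\sqrt d}{169}=\frac\kappa{338}.
$$
Fix a scaling that achieves at least this value, and keep the names $\nu_0,\nu_1,J$.

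Under $\nu_i$, let $q_k^i$ be the density of $U_{\lambda_k}$ and let $G_k^i=-\sigma_k\nabla\log q_k^i$ be the optimal drift. Then
$$
J(\lambda_k)=\frac12\int\frac{q^0_kq^1_k}{q^0_k+q^1_k}\,\|G^0_k-G^1_k\|^2 .
$$
It follows that
$$
D:=\sum_kw_k\int\min(q_k^0,q_k^1)\,\|G^0_k-G^1_k\|^2
$$
is finite and at least $\kappa/169$.

*Step 2: rare copies.* Let $m=\lfloor\log_2M\rfloor\le n$ and $\alpha=1/(2n)$. For $\theta\in\{0,1\}^m$, let $\Pi_\theta$ put mass $1-m\alpha$ at the origin and, for each $j\le m$, mass $\alpha$ on the translate of $\nu_{\theta_j}$ by $jRe_1$. Let $q_k^\theta$ be its smoothed densities. Take the optimal drifts $g^\theta_k=-\sigma_k\nabla\log q_k^\theta$ as candidates, repeating some to reach $M$.

We have $q^\theta_k(jRe_1+y)\ge\alpha q_k^{\theta_j}(y)$. The smoothed components and their gradients vanish at infinity, so $g_k^\theta(jRe_1+y)\to G_k^{\theta_j}(y)$ as $R\to\infty$.

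Let $B_j$ be the ball of radius $R/3$ around $jRe_1$. These balls are disjoint. By Fatou's lemma, for large $R$,
$$
\sum_kw_k\int_{B_j}\min(q_k^\theta,q_k^{\theta'})\,\|g_k^\theta-g_k^{\theta'}\|^2\ge\frac{\alpha D}2
$$
whenever $\theta$ and $\theta'$ differ only in coordinate $j$.

*Step 3: Assouad's argument.* For such a pair, $\Pi_\theta^{\otimes n}$ and $\Pi_{\theta'}^{\otimes n}$ share a component of mass $(1-\alpha)^n\ge1/2$. For any estimator, pointwise,
$$
\|\hat g_k-g_k^\theta\|^2+\|\hat g_k-g_k^{\theta'}\|^2\ge\tfrac12\|g_k^\theta-g_k^{\theta'}\|^2 .
$$
So the contributions of $B_j$ to the two expected excess losses sum to at least $\alpha D/16$. Averaging over $\theta$ and summing over $j$ gives
$$
\max_\theta\mathbb E\,\mathcal E_w(\hat g;\Pi_\theta)\ge\frac{m\alpha D}{32}\ge c\,\kappa\,\frac{\log M}n.\qquad∎
$$

**Lemma A.4.** *Let $\beta=168/\sqrt d$ and $\nu_0=\mathcal N(0,I_d)$. There is a finitely supported law $\nu_1$ such that $\int_0^\beta J\ge1/2$ when $W$ is a uniform bit and $X\sim\nu_W$.*

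*Proof.* We use the classical random coding and soft covering arguments (see Han and Verdú, 1993). Let $k_\lambda$ be the density of $e^{-\lambda/2}\xi$. Put $q_\lambda=\nu_0*k_\lambda$ and $\iota_\lambda(x,y)=\log(k_\lambda(y-x)/q_\lambda(y))$.

For $X\sim\nu_0$, the variable $\iota_\lambda(X,U_\lambda)$ has mean $\mathsf C(\lambda)=\frac d2\log(1+e^\lambda)$ and variance $de^\lambda/(1+e^\lambda)\le d$. It therefore deviates from its mean by $10\sqrt d$ or more with probability at most $0.01$.

Since $\mathsf C(\beta)-\mathsf C(0)\ge d\beta/4=42\sqrt d$, there is an integer $N$ with
$$
\mathsf C(0)+20\sqrt d\le\log N\le\mathsf C(\beta)-20\sqrt d .
$$
Let $\nu_1$ be the empirical law of $N$ independent points $x_j\sim\nu_0$. Let $\Delta_\lambda$ be the total variation distance between $\nu_1*k_\lambda$ and $q_\lambda$.

At $\lambda=0$, split each $k_0(y-x_j)$ according to whether $\iota_0(x_j,y)\le\log N-10$. The average of the parts where this holds has variance at most $e^{-10}q_0(y)^2$. The average of the other parts has expected mass at most $0.01$. Thus $\mathbb E\Delta_0\le\frac12e^{-5}+0.01$.

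At $\lambda=\beta$, consider the set $\bigcup_j\{y:\iota_\beta(x_j,y)>\log N+10\}$. Its mass under $q_\beta$ is at most $e^{-10}$, and its expected mass under $\nu_1*k_\beta$ is at least $0.99$. Thus $\mathbb E\Delta_\beta\ge0.99-e^{-10}$.

Some choice of the points therefore has $\Delta_\beta-\Delta_0\ge0.9$, which forces $\Delta_\beta\ge0.9$ and $\Delta_0\le0.1$. The quantity $I(W;U_\lambda)$ is a Jensen–Shannon divergence, so $\Delta_\lambda^2/2\le I(W;U_\lambda)\le\Delta_\lambda\log2$. Hence $I(W;U_\beta)-I(W;U_0)\ge1/4$, and (6) gives the claim. ∎

**Remark A.5.** For $n\ge2$ we also have $\mathcal R_n(w,2)\ge c\,(\max_kw_k)\sqrt{\log n}/n$.

To see this, let $\alpha=1/(2n)$ and define $a>1$ by $e^{a^2/2}=(1-\alpha)/\alpha$. Compare the point mass at $0$ with the law that moves mass $\alpha$ from $0$ to $a\sigma_ke_1$. On $\{y_1\ge a\sigma_k\}$, their optimal drifts at level $k$ differ by at least $a/2$. The minimum of their smoothed densities has mass at least $c\alpha/a$ on this set. The two-point bound of Step 3 then gives the claim.

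### A.4 Error of the Generated Law (Proposition 4.2)

**Proof of Proposition 4.2.** Let $w'$ be the regular schedule with $K'$ points, so that $\kappa_{w'}(\delta_n)\le2$. Propositions 3.3 and 4.1 give
$$
\mathbb E\,\mathcal E_{w'}(\hat g;\Pi^*)\le C\big(\min_\theta\mathcal E_w(g^\theta;\Pi^*)+\log M/n\big).
$$
Lemma A.6 then bounds the KL error at level $\lambda_+$. Write $U=U_{\lambda_+}$ and $\sigma^2=e^{-\lambda_+}$. By the chain rule and data processing, the final draw adds at most
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid U)\,\|\,\mathcal N_\Omega(U,\sigma^2)\big).
$$
In case (i), the density ratio inside this divergence is proportional to $\pi$. The Gaussian log-Sobolev inequality bounds the term by $\sigma^2\mathcal F/2\le1/n$.

In case (ii), we bound the divergence by the cross-entropy. With $r_x=k_{\lambda_+}(U-x)/k_{\lambda_+}(U-X)$, the expected cross-entropy is
$$
\mathbb E\log\Big(1+\sum_{x\in\Omega\setminus\{X\}}r_x\Big)\le2\,\mathbb E\sum_{x\in\Omega\setminus\{X\}}\sqrt{r_x}\le2\sum_{v\in\mathbb Z^d\setminus\{0\}}q^{\|v\|^2},
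$$
where $q=e^{-1/(8\sigma^2)}\le1/(8dn)$. The right side is at most $2[(1+\frac{2q}{1-q})^d-1]\le8dq\le1/n$. ∎

**Lemma A.6.** *Let $w$ be a regular schedule with mesh $h\le1/4$, and let $g$ be any drift. Under (8),*
$$
\mathrm{KL}\big(\mathrm{Law}(U_{\lambda_+})\,\|\,\mathrm{Law}(\hat Z_K/t_K)\big)\le\tfrac12e^{\lambda_-}\mathbb E\|X\|^2+C\,\mathcal E_w(g;\Pi^*)+Cd^2Lh^2 .
$$

*Proof.* Put $\gamma=1-e^{-h}\le h$ and $\hat U_k=\hat Z_k/t_k$. Substituting (3) into (8) gives
$$
\hat U_{k+1}=\hat U_k-\gamma\sigma_kg_k(\hat U_k)+b_k\xi_k,\qquad b_k^2=\gamma\sigma_k^2\,\frac{t_k}{t_{k+1}},
$$
where $1-\gamma\le t_k/t_{k+1}\le1$. Let $\tilde\sigma_k^2=\sigma_{k+1}^2-b_k^2$. Then $1-2\gamma\le\tilde\sigma_k^2/\sigma_k^2\le(1-\gamma)^2$, and so $|\sigma_k-\tilde\sigma_k-\gamma\sigma_k|\le\gamma^2\sigma_k$.

*Step 1: a comparison chain.* The density $p_\sigma$ of $X+\sigma\xi$ solves $\partial_\sigma p_\sigma+\nabla\cdot(p_\sigma G)=0$, where $G(y,\sigma)=\mathbb E[\xi\mid X+\sigma\xi=y]$. This field is smooth and satisfies $\mathbb E\|G\|^2\le d$. For a locally Lipschitz field that is integrable against the solution, the flow exists from almost every starting point and transports the solution (Ambrosio et al., 2008, Proposition 8.1.8).

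Let $\Phi_k$ be the flow of $dy/d\sigma=G(y,\sigma)$ from $\sigma_k$ to $\tilde\sigma_k$. The chain $y\mapsto\Phi_k(y)+b_k\xi_k$, started from $p_{\sigma_0}$, has marginals $p_{\sigma_k}$. By the chain rule, the divergence in the lemma is at most
$$
\frac{\mathbb E\|X\|^2}{2\sigma_0^2}+\sum_k\frac{\mathbb E\|\Phi_k(U_{\lambda_k})-U_{\lambda_k}+\gamma\sigma_kg_k(U_{\lambda_k})\|^2}{2b_k^2}.
$$
The first term bounds the initial divergence, by convexity.

Let $a=\sigma\,d^2y/d\sigma^2$ along the flow. Taylor's formula with integral remainder and the Cauchy–Schwarz inequality bound the $k$th summand by
$$
C\Big(\gamma\,\mathbb E\|g_k-G_k\|^2+\gamma^3d+\gamma^2\int_{\tilde\sigma_k}^{\sigma_k}\mathbb E\|a\|^2\,\frac{d\sigma}\sigma\Big).
$$
In terms of $\lambda$, the range of integration lies in $[\lambda_k,\lambda_k+4h]$. These intervals have bounded overlap. It therefore remains to prove that $\int_{\lambda_-}^{\lambda_++1}\mathbb E\|a\|^2\,d\lambda\le Cd^2L$.

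*Step 2: the acceleration.* The posterior of $X$ given $y$ is proportional to $e^{-\|\xi\|^2/2}\,\Pi^*(dx)$, with $\xi=(y-x)/\sigma$. Along the flow, $\sigma\,d\xi/d\sigma=G-\xi$. Differentiating the posterior mean $G$ gives
$$
a=\mathrm{Cov}(\xi,\|\xi\|^2\mid y)-\Gamma G,\qquad\Gamma=\mathrm{Cov}(\xi\mid y).
$$
Put $Q=\mathbb E[\|\xi\|^2\mid y]=\mathrm{tr}\,\Gamma+\|G\|^2$. Then
$$
\|\mathrm{Cov}(\xi,\|\xi\|^2\mid y)\|^2\le Q\,\mathbb E[(\|\xi\|^2-d)^2\mid y].
$$
Since $\|\Gamma\|_F\le Q$, we also have
$$
\|\Gamma G\|^2\le Q\|\Gamma\|_F^2\le d\|\Gamma\|_F^2+\|\Gamma\|_F\,Q\,|Q-d|\le2d\|\Gamma\|_F^2+Q^2(Q-d)^2/d .
$$
We have $\mathbb E\|\xi\|^8\le Cd^4$ and $\mathbb E(\|\xi\|^2-d)^4\le Cd^2$. The inequalities of Jensen and Cauchy–Schwarz therefore give $\mathbb E\|a\|^2\le C(d^2+d\,\mathbb E\|\Gamma\|_F^2)$.

Finally, we use the covariance identity of stochastic localization (see Benton et al., 2024). With $u=e^\lambda$, it states that
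$$
\frac{d}{du}\,\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(X\mid U_\lambda)=-\mathbb E\|\mathrm{Cov}(X\mid U_\lambda)\|_F^2 .
$$
Equivalently, $\mathbb E\|\Gamma\|_F^2=\mathsf v_{\Pi^*}-\mathsf v_{\Pi^*}'$. Since $0\le\mathsf v_{\Pi^*}\le d$, the integral of this quantity over $[\lambda_-,\lambda_++1]$ is at most $d(L+2)$. ∎

### A.5 The Parametric Regime (Proposition 4.3)

**Proof of Proposition 4.3.** Fix $\zeta$, and put $f=\zeta^\top\psi$ and $S^2=\mathbb Ef(X)^2$. We may assume $S>0$. Let $T^2=2BS^2$ and $\varphi=f\,\mathbf 1\{|f|\le T\}/T$. The fourth-moment assumption gives $\mathbb E[f^2\mathbf 1\{|f|>T\}]\le S^2/2$. Hence
$$
\mathbb E[f\varphi]\ge\frac{S^2}{2T},\qquad\mathbb E\varphi^2\le\frac1{2B}.
$$
Draw a sign $W$ with $\mathbb E[W\mid X]=\varphi(X)$. Comparing with a uniform sign and bounding KL by $\chi^2$ gives $I(W;X)\le\mathbb E\varphi^2$. So (7), applied with $n=B$ and $A=C_0\kappa_w(\delta_B)$, yields $\sum_kw_kJ(\lambda_k)\le2A/B$.

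On the other hand, conditioning on $(U_{\lambda_k},W)$ and applying Cauchy–Schwarz gives
$$
\mathbb E[f\varphi]=\sum_kw_k\,\mathbb E\big[W\,(\dot g_k\zeta)^\top\big(G_k-\mathbb E[\xi\mid U_{\lambda_k},W]\big)\big]\le\big(\zeta^\top H_*\zeta\big)^{1/2}\Big(\sum_kw_kJ(\lambda_k)\Big)^{1/2}.
$$
Squaring gives $S^2/(8B)\le(2A/B)\,\zeta^\top H_*\zeta$. That is, $\zeta^\top V_*\zeta\le16A\,\zeta^\top H_*\zeta$. ∎
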